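\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How large should the degree of a power series expansion network be?\\
Sharp rates for $x^\alpha$ with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power series expansion network (PSENet) with one hidden layer is a linear combination of ReLU powers with different exponents. We determine how well $N$ such neurons of degree at most $n$, with arbitrary weights, approximate $x^\alpha$ in $H^1(0,1)$, where $\alpha>1/2$ is not an integer. The best error is $\ell^{O(1)}e^{-\ell}$ for an explicit function $\ell=\ell(N,n)$, uniformly for all sufficiently large $N$ and $n$, including $n=\infty$. With unrestricted degree, $\ell=\pi\sqrt{(2\alpha-1)N}$, about $2.52$ times the best exponent of the $hp$ finite element method. This exponent is attained asymptotically if and only if $n/\sqrt N\to\infty$. The upper bound needs only one power of the ReLU. We prove the corresponding result in $L^p$, and deduce that among splines of dimension $D$, the best degree for $x^\alpha$ in $L^p$ is asymptotic to an explicit multiple of $D^{3/4}$.
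\end{abstract}

\paragraph{Highlights}
\begin{itemize}
\item Upper and lower bounds for one-hidden-layer PSENets on $x^\alpha$ agree up to a power of the logarithm of the error.
\item The lower bound allows arbitrary weights and any mixture of powers.
\item For this function, the results answer the question of the optimal degree.
\end{itemize}

\section{Introduction}

Networks with the activation ${\rm ReLU}^k$ are now a common tool in numerical analysis, and much is known about their approximation rates for fixed $k$ \cite{SX,Xu}. For functions with point singularities, deep networks converge exponentially because they can emulate $hp$ finite elements \cite{OPS,OS}. Chen, Hao and He \cite{CHH} proposed to raise the degree instead of the depth. Their PSENet mixes several powers of the ReLU, and in one variable it reproduces $hp$ finite element functions with one hidden layer. With $N$ neurons, this gives an $H^1$ error of at most $Ce^{-c\sqrt N}$ for weighted analytic functions, such as their test function $x^\alpha$. They regard the rate as optimal by comparison with piecewise polynomials, and they leave the analysis of the optimal degree as an open problem.

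However, a network with $N$ neurons can be a piecewise polynomial with far more than $N$ coefficients, so the lower bounds for $hp$ methods do not apply to it. In this paper, we find the best error for $x^\alpha$ as a function of both the number of neurons and the degree, once both are large. In particular, for noninteger $\alpha>1/2$ and unrestricted degree, the best $H^1(0,1)$ error with one hidden layer is
\[
N^{O(1)}\exp\big(-\pi\sqrt{(2\alpha-1)N}\big).
\]
Thus the power $\sqrt N$ in \cite{CHH} cannot be improved, but the constant can. At high accuracy, the best network is smaller than the best $hp$ space by a factor of about $6.35$.

\section{The formulation of the problem}

Let $\sigma(x)=x_+=\max\{0,x\}$. For $1\le n\le\infty$, let $V_{N,n}$ be the set of functions
\begin{equation}\label{net}
f(x)=A+Bx+\sum_{i=1}^N c_i\,\sigma^{j_i}(w_ix+b_i),\qquad j_i\in\mathbb N,\quad 1\le j_i\le n,
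\end{equation}
with arbitrary real coefficients. In the notation of \cite{CHH}, this is the union of the sets $V^n_{\boldsymbol m}$ with $|\boldsymbol m|\le N+1$. As there, each power counts as one neuron. Every nonconstant neuron is a multiple of a \emph{truncated power} $(t-x)_+^j$ or $(x-t)_+^j$. Truncated powers of degree $0$ are step functions. They appear when \eqref{net} is differentiated.

Throughout, we fix $s\in\{0,1\}$, $1\le p\le\infty$ and a noninteger $\alpha$ such that $\gamma>0$, where
\[
a=\alpha-s,\qquad \gamma=a+1/p .
\]
We study
\[
E_{N,n}=\inf_{f\in V_{N,n}}\|x^\alpha-f\|_{W^{s,p}(0,1)} .
\]
The $H^1$ norm corresponds to $s=1$, $p=2$ and $\gamma=\alpha-1/2$. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\alpha,s,p$.

To describe the rate, let $N>0$ and $0<r\le\infty$ be given, and define $\Lambda_r$, $\Omega$ and $\ell$ by
\begin{equation}\label{ell}
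\Lambda_r(w)=\int_0^w\arctan\frac rv\,dv,\qquad
\int_0^\Omega v\arctan\frac rv\,dv=2\pi\gamma N,\qquad
\ell(N,r)=\Lambda_r(\Omega).
\end{equation}
Then $\ell(N,\infty)=\pi\sqrt{2\gamma N}$. For finite $r$, we evaluate the integrals with $\Omega=r\cot\varphi$, $0<\varphi<\pi/2$, and obtain
\begin{equation}\label{param}
\ell(N,r)=r(\varphi\cot\varphi-\log\sin\varphi),\qquad
\frac{\varphi}{\sin^2\varphi}+\cot\varphi-\frac\pi2=\frac{4\pi\gamma N}{r^2}.
\end{equation}
The function $\Lambda_r$ enters the proofs through the identity
\begin{equation}\label{legendre}
e^{-\Lambda_r(w)}=\max_{0\le\varphi\le\pi/2}e^{-w\varphi}\sin^r\varphi\qquad(w\ge0,\ r<\infty).
\end{equation}
Indeed, the maximum is attained at $\varphi=\arctan(r/w)$. Hence the logarithms of both sides have the same derivative in $w$, and both vanish at $w=0$.

\begin{lemma}\label{lem:ell}
The function $\ell$ is strictly increasing in each variable, and
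\begin{equation}\label{ellbounds}
\partial_N\ell\le\pi\sqrt{\frac{\gamma}{2N}},\qquad
0\le\pi\sqrt{2\gamma N}-\ell\le\frac{4\gamma N}{r},\qquad
\ell\ge c\min\{r,\sqrt N\}.
\end{equation}
As $N\to\infty$, it tends to infinity uniformly in $r\ge1$. Moreover,
\begin{equation}\label{expand}
\ell(N,r)=
\begin{cases}
r\log\dfrac{2\pi e\gamma N}{r^2}+O(r^3/N), & r\le\sqrt N,\\[2mm]
\pi\sqrt{2\gamma N}-\dfrac{4\gamma N}{3r}+O(N^{3/2}/r^2), & r\ge\sqrt N .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{ell}, $\Omega$ decreases strictly with $r$, we have $\Omega\ge\Omega_0:=\sqrt{8\gamma N}$, and $\partial_N\ell=2\pi\gamma/\Omega$. This gives the monotonicity and the upper bounds for $\partial_N\ell$ and $\ell$. The lower bounds follow from $\ell\ge\Lambda_r(\Omega_0)$, since $\arctan(r/v)\ge\pi/2-v/r$, and $\arctan(r/v)\ge\pi/4$ for $v\le r$. For $r\ge1$ we also get $\ell\ge\Lambda_1(\Omega_0)\to\infty$.

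The expansions are trivial when $r\asymp\sqrt N$. If $r^2/N$ is small, \eqref{param} gives $1/\varphi=2\pi\gamma N/r^2+O(1)$ and $\ell=r(1-\log\varphi+O(\varphi^2))$. If $r^2/N$ is large, we insert $\arctan(r/v)=\pi/2-v/r+O(v^3/r^3)$ in \eqref{ell}. This gives
\[
\Omega=\Omega_0+\frac{2\Omega_0^2}{3\pi r}+O(\Omega_0^3/r^2),\qquad
\ell=\frac\pi2\Omega-\frac{\Omega^2}{2r}+O(\Omega^4/r^3),
\]
and \eqref{expand} follows.
\end{proof}

Both of our bounds use one phase function $\theta$ of the variable $y=\log x$. Its derivative is close to the nondecreasing function $\omega\ge0$ defined by
\begin{equation}\label{omega}
\Lambda_r(\omega(y))=\gamma\max\{y,0\}.
\end{equation}

\begin{lemma}\label{lem:phase}
There are constants $C_0$ and $r_0\ge\max\{5,a+1\}$ with the following property. For $r_0\le r\le\infty$ there is an entire function $\theta$, real on $\mathbb R$, such that $\theta(0)=0$ and
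\begin{equation}\label{phase}
\omega(y)+1\le\Re\theta'(y+i\varphi)\le|\theta'(y+i\varphi)|\le\omega^*(y):=\omega(y)+C_0\Big(1+\frac{\omega(y)}r\Big)
\end{equation}
for all $y\in\mathbb R$ and $|\varphi|\le2$. In addition,
\begin{align}
&\Lambda_r(\omega^*(y))\le\gamma\max\{y,0\}+C,\label{star}\\
&\ell(M,r)-C\le\gamma Y\le\ell(M,r)\qquad\text{whenever }\theta(Y)=2\pi M>0 .\label{count}
\end{align}
\end{lemma}

\begin{proof}
Let $r\ge1$. For $y>0$ we have $\omega'=\gamma/\arctan(r/\omega)\asymp1+\omega/r$. By Gronwall's inequality,
\begin{equation}\label{gronwall}
|\omega(y+h)-\omega(y)|\le C\big(1+\omega(y)/r\big)e^{C|h|}\qquad(y,h\in\mathbb R).
\end{equation}
Hence the entire function $\tilde\omega(z)=\pi^{-1/2}\int_{\mathbb R}\omega(v)e^{-(z-v)^2}dv$ satisfies
\[
|\tilde\omega(y+i\varphi)-\omega(y)|\le C_1\big(1+\omega(y)/r\big)\qquad(|\varphi|\le2).
\]
For $r\ge2C_1$, the choice $\theta'=(\tilde\omega+C_1+1)/(1-C_1/r)$ gives \eqref{phase}. Since $\Lambda_r$ is concave and $(1+\omega/r)\arctan(r/\omega)\le\pi/2+1$, we get \eqref{star}. Finally, \eqref{phase} and $1+\omega/r\le C\omega'$ give
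\[
\int_0^Y\omega\,dy\le\theta(Y)\le\int_0^Y\omega\,dy+C\omega(Y)\le\int_0^{Y+C}\omega\,dy .
\]
The substitution $v=\omega(y)$ shows that $\int_0^{\ell(M,r)/\gamma}\omega\,dy=2\pi M$, and \eqref{count} follows.
\end{proof}

\section{Sharp approximation properties of PSENet}

We first study the approximation of $x^a$ in $L^p$ by truncated powers of degree less than $r$. In this section $r$ is an integer or $\infty$, and $N_0$ is a sufficiently large constant.

\subsection{A construction with a single power}

We write $x^a$ as an integral of truncated powers and discretize the integral at the points where $\theta(\log t)$ is a multiple of $2\pi$. The error formula is of Abel--Plana type. Nodes whose logarithmic density decreases towards the singularity are familiar from rational approximation \cite{TNW}. A quadrature defined in this way by an analytic phase is used for exponential sums in \cite{Gauss}.

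\begin{lemma}\label{lem:upper}
Let $N\ge N_0$, $r_0\le r\le N$ and $\ell=\ell(N,r)$. There is a function $F(x)=\sum_{i=1}^Nc_i(t_i-x)_+^{r-1}$ with all $t_i>0$ such that
\[
\|x^a-F\|_{L^p(0,1)}\le Cr^{1/p}\ell^2e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Put $d=\lceil\pi\sqrt{2\gamma N}/\log2\rceil$ and $M=N-d-1$. Define $T$, $X$ and $t_k$, $k\in\mathbb Z$, by
\[
\theta(\log T)=2\pi(M-\tfrac12),\qquad X=T/(2r),\qquad\theta(\log t_k)=2\pi k .
\]
By \eqref{ellbounds} and \eqref{count}, we have $\ell-C\le\gamma\log T\le\ell$, and so $T^\gamma\le2^d$. We work on $(0,X)$ and rescale at the end. Let $x\in(0,X)$ be different from every $t_k$, and set
\[
H(t)=(1-x/t)^{r-1}t^{a-1},\qquad
\Sigma(x)=\sum_{k<M}\frac{2\pi t_k^a}{\theta'(\log t_k)}\,(1-x/t_k)_+^{r-1}.
\]
The binomial theorem gives
\begin{equation}\label{beta}
\int_x^TH(t)\,dt=bx^a+Q_1(x),\qquad
b=\sum_{k=0}^{r-1}\binom{r-1}{k}\frac{(-1)^k}{k-a}=\frac{\Gamma(-a)\Gamma(r)}{\Gamma(r-a)} .
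\end{equation}
Here $|b|\asymp r^a$, and $Q_1$ is a polynomial of the form
\begin{equation}\label{coef}
\sum_{k=0}^{r-1}q_kx^k,\qquad|q_k|\le C\binom{r-1}{k}T^{a-k}.
\end{equation}

\emph{Step 1: the quadrature error.}
Let $R(t)=1/(e^{-i\theta(\log t)}-1)$. By \eqref{phase}, $R$ is holomorphic where $0<\varphi:=\arg t\le\pi/2$, and there
\begin{equation}\label{R}
|R(t)|\le\frac1{\exp\big(\varphi\,(\omega(\log|t|)+1)\big)-1}.
\end{equation}
On the positive axis, $R$ has simple poles at the $t_k$ with residues $it_k/\theta'(\log t_k)$, and $\Re R=-1/2$ elsewhere. Let $\mathcal C$ be the path that goes vertically upwards from $x$ to the circle $|t|=T$ and then follows the circle down to $T$. We deform $\mathcal C$ to $[x,T]$, with small semicircles above the poles, and obtain
\begin{equation}\label{plana}
\Sigma(x)-\int_x^TH\,dt=2\Re\int_{\mathcal C}HR\,dt .
\end{equation}
Let $W(\rho)=\min\{\rho^a,\rho^{-1/p}\}$. By \eqref{legendre} and \eqref{omega},
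\begin{equation}\label{key}
|t|^a\,e^{-\varphi\,\omega(\log|t|)}\sin^r\varphi\le W(|t|).
\end{equation}

\emph{Step 2: the vertical segment.}
Here $t=x+i\tau$ and $|1-x/t|=\tau/|t|=\sin\varphi$. Put $\varphi_0=1/(\omega(\log x)+1)\le1$. Where $\varphi\ge\varphi_0$, \eqref{R} and \eqref{key} give $|HR|\le2W(|t|)/\tau$. Where $\varphi\le\varphi_0$, we have $|R|\le\varphi_0/\varphi$ and $x\le|t|\le2x$. This part has length at most $Cx\varphi_0$, so by \eqref{key} it contributes at most
\[
Cx^a\varphi_0^2\sin^{r-2}\varphi_0\le Cx^a\sin^r\varphi_0\le CW(x).
\]
The integral over the whole segment is therefore bounded by
\[
CW(x)\log(e/\varphi_0)+C\int_x^TW(\tau)\frac{d\tau}\tau .
\]
By \eqref{gronwall}, $\log(e/\varphi_0)\le C\log T$. Also $\|W\|_{L^p(0,T)}\le C\log T$. By Minkowski's inequality, the $L^p(0,T)$ norm of the last integral is at most $\int_0^T\min\{\tau^\gamma,1\}\,d\tau/\tau\le C\log T$. So the contribution of the segment has norm at most $C\ell^2$ in $L^p(0,X)$.

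\emph{Step 3: the arc.}
We extend the arc to the quarter circle from $iT$ to $T$. On the added piece, $\cos\varphi\le x/T\le1/(2r)$. Hence $\varphi\ge1$, $\sin^r\varphi\ge1/2$ and $|1-x/t|^{r-1}\le2$. By \eqref{R} and \eqref{key}, the added integral is at most $CT^{-1/p}$, so its norm in $L^p(0,X)$ is at most $C$.

On the quarter circle we have $|R|\le C$. To see this, put $w=\omega(\log T)+1$, so that $|\theta'|\le C_2w$ there. If $\varphi\ge1/(C_2w)$, the bound follows from \eqref{R}. Otherwise $\theta(\log t)$ is within distance $1$ of an odd multiple of $\pi$, so $\Re e^{-i\theta(\log t)}<0$ and $|R|\le1$. The quarter circle does not depend on $x$, so the integral over it is a polynomial of the form \eqref{coef}. With \eqref{beta} and \eqref{plana}, we conclude that
\[
\|\Sigma-bx^a-Q\|_{L^p(0,X)}\le C\ell^2
\]
for a real polynomial $Q$ of the form \eqref{coef}.

\emph{Step 4: the number of terms.}
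For $y\le0$ we have $1\le\theta'\le C$. Thus the terms of $\Sigma$ with $k<0$ have total norm at most $2\pi\sum_{k<0}t_k^\gamma\le C$. We drop them, which leaves $M$ terms. Since $|q_k|X^k\le CT^a2^{-k}$, the terms of $Q$ with $k>d$ have total norm at most $CT^\gamma2^{-d}\le C$. We drop them too.

As $\varepsilon\downarrow0$, the divided difference of $\xi\mapsto(1-\xi x)^{r-1}$ at $\varepsilon,2\varepsilon,\dots,(k+1)\varepsilon$ tends to $\binom{r-1}{k}(-x)^k$. So the remaining polynomial is a uniform limit on $(0,X)$ of combinations of the $d+1$ functions $(1-j\varepsilon x)_+^{r-1}$, $1\le j\le d+1$. We have approximated $bx^a$ on $(0,X)$ within $C\ell^2$ by $N$ truncated powers. After division by $b$ and rescaling to $(0,1)$, the error is at most $C\ell^2|b|^{-1}X^{-\gamma}\le Cr^{1/p}\ell^2e^{-\ell}$.
\end{proof}

\subsection{Sign changes of mixed powers}

For a signed measure $\nu$ on an interval, let $S(\nu)$ be the least $q$ such that the interval splits into $q+1$ consecutive subintervals, possibly points, on each of which $\nu\ge0$ or $\nu\le0$. We identify a function $h$ with the measure $h\,dx$. For continuous $h$, this is the usual number of sign changes. We use two elementary facts.
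\begin{itemize}
\item[(S1)] Adding a point mass increases $S$ by at most $2$.
\item[(S2)] If $h$ is piecewise $C^1$ with distributional derivative $dh$, then $S(h)\le S(dh)+1$. If $h$ tends to $0$ at one end of the interval, then $S(h)\le S(dh)$.
\end{itemize}
For (S2), note that the increments of $h$ between points of alternating sign also alternate, and that a vanishing end supplies one more increment. Counting of this kind is classical for Birkhoff splines \cite{LJR}. Related arguments are used for sums of affine powers in \cite{GK} and for Gaussian mixtures in \cite{KMV}.

When $(t-x)_+^j$ and $(x-t)_+^j$ both occur, the network need not vanish at either end. Then (S2) loses one sign change per derivative, and the number of derivatives is not bounded in terms of $N$. The next lemma avoids this loss. Its proof uses a one-sided version of Laguerre's polar derivative.

\begin{lemma}\label{lem:polar}
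Let $G$ be an integer. Let $\nu_\pm$ be functions on $\mathbb R$ with $\int(1+|\tau|)^G|\nu_\pm|\,d\tau<\infty$ and $q:=S(\nu_-)+S(\nu_+)\le G-2$. Then the function
\[
F(x)=\int(\tau-x)_+^G\,\nu_-(\tau)\,d\tau+\int(x-\tau)_+^G\,\nu_+(\tau)\,d\tau
\]
satisfies $S(F)\le q+1$.
\end{lemma}

\begin{proof}
List the points of sign change of $\nu_-$ and of $\nu_+$ as $t_1,\dots,t_q$. Put $z_i(x)=\max\{x,t_i\}$ for those of $\nu_-$, and $z_i(x)=\min\{x,t_i\}$ for those of $\nu_+$. For $0\le k\le q$, define the continuous function
\[
F_k(x)=\int(\tau-x)_+^{G-k}\prod_{i\le k}\big(\tau-z_i(x)\big)\,\nu_-\,d\tau
+\int(x-\tau)_+^{G-k}\prod_{i\le k}\big(z_i(x)-\tau\big)\,\nu_+\,d\tau .
\]
Then $F_0=F$. On an open interval that contains no $t_i$, each $z_i$ is constant or equal to $x$. Differentiation there gives, for $k<q$,
\begin{equation}\label{polar}
F_{k+1}=F_k+\frac{z_{k+1}(x)-x}{d_k}\,F_k',\qquad d_k=G-k+\#\{i\le k:z_i(x)=x\}>0 .
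\end{equation}

We claim that $S(F_k)\le S(F_{k+1})+1$. Let $F_k$ have strictly alternating signs at $x_0<\dots<x_m$, and suppose that $z_{k+1}$ is a maximum. For $1\le j\le m$, let $\xi_j$ be the last zero of $F_k$ before $x_j$. At some point of $(\xi_j,x_j)$ other than the $t_i$, the derivative $F_k'$ has the same sign as $F_k$. By \eqref{polar}, so does $F_{k+1}$. Hence $S(F_{k+1})\ge m-1$. If $z_{k+1}$ is a minimum, we use instead the first zero after $x_j$, for $0\le j<m$. This proves the claim.

It remains to show that $S(F_q)\le1$. Let $x<\tau$. If $z_i$ is a maximum, then $\tau-z_i(x)$ has the sign of $\tau-t_i$. If $z_i$ is a minimum, then $\tau-z_i(x)>0$. In both cases $|\tau-z_i(x)|$ is nonincreasing in $x$ on $(-\infty,\tau)$. So the first integral in $F_q$ has constant sign and nonincreasing modulus. By symmetry, the second has constant sign and nondecreasing modulus. Their sum changes sign at most once.
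\end{proof}

\begin{lemma}\label{lem:signs}
Let $g\in C^\infty[1,\infty)$, and let $f$ be the sum of $N$ truncated powers and a polynomial of degree at most $K$. Assume one of the following.
\begin{enumerate}
\item[(i)] All the truncated powers have degree at most $K$, and $g^{(K+1)}$ has constant sign.
\item[(ii)] $K>a$, and no truncated power has its degree in $(K,K+2N+3]$. For every $j>K$, the derivative $g^{(j)}$ has constant sign and $x^{j-a}g^{(j)}(x)$ is bounded.
\end{enumerate}
Then $S(g-f)\le2N+K+2$ on every bounded interval $(1,X)$.
\end{lemma}

\begin{proof}
In this proof, derivatives are taken pointwise, away from the knots. Let $h=g-f$, and let $N_j$ be the number of truncated powers of degree $j$. The distributional derivative of $h^{(j)}$ is $h^{(j+1)}$ plus at most $N_j$ point masses. By (S1) and (S2), $S(h^{(j)})\le S(h^{(j+1)})+2N_j+1$. Hence
\begin{equation}\label{low}
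S(h)\le S(h^{(K+1)})+2\sum_{j\le K}N_j+K+1 .
\end{equation}
This proves case (i).

In case (ii), put $G=2N+2$ and $K'=K+G+2$. Every degree above $K$ is at least $K'$. Among the terms of these degrees, let $f_-$ collect the $N_-$ terms of type $(t-x)_+^j$, and let $f_+$ collect the $N_+$ terms of type $(x-t)_+^j$. The derivatives of $g-f_-$ of order above $K$ tend to $0$ at $+\infty$, and those of $f_+$ vanish near $-\infty$. Derivatives of sufficiently high order have no sign changes. We descend as before, now with the second part of (S2), and get
\[
S\big((g-f_-)^{(K')}\big)\le2N_-\ \text{ on }(1,\infty),\qquad S\big(f_+^{(K')}\big)\le2N_+\ \text{ on }(-\infty,X).
\]
For $1<x<X$, Taylor's formula gives
\[
G!\,h^{(K+1)}(x)=(-1)^{G+1}\int_1^\infty(\tau-x)_+^G\,(g-f_-)^{(K')}(\tau)\,d\tau-\int_{-\infty}^X(x-\tau)_+^G\,f_+^{(K')}(\tau)\,d\tau .
\]
Here the boundary terms at $\tau\to+\infty$ decay at least like $\tau^{a-K-1}$, and the first integrand decays at least like $\tau^{a-K-2}$. Lemma~\ref{lem:polar} yields $S(h^{(K+1)})\le2N_-+2N_++1$, and \eqref{low} completes the proof.
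\end{proof}

\subsection{A lower bound for arbitrary weights and degrees}

We subtract from $x^a$ an oscillating function that is too small to change the sign of its high derivatives. This idea goes back to Bernstein's comparison theorem, and Braess \cite{Br} and Pinkus \cite{Pi} studied it for free-knot splines. With $\theta$ from Lemma~\ref{lem:phase}, let
\[
\psi(z)=z^a(1+z)^{-\gamma}\cos\vartheta(\log z),\qquad\vartheta=(1-1/N)\,\theta .
\]

\begin{lemma}\label{lem:test}
Let $N\ge3$ and $x\ge1$. The inequality $\kappa|\psi^{(j)}(x)|\le|(x^a)^{(j)}|$ holds
\begin{enumerate}
\item[(i)] for $j=r$ with $\kappa=cr^{-a-2}$, if $r_0\le r<\infty$;
\item[(ii)] for all integers $j>a$ with $\kappa=cN^{-a-1}$, if $r=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j>a$ we have $|(x^a)^{(j)}|=\Gamma(j-a)x^{a-j}/|\Gamma(-a)|$. By \eqref{phase},
\[
|\cos\vartheta(\log z)|\le\exp\big((1-1/N)\,|\arg z|\,\omega^*(\log|z|)\big)\qquad(|\arg z|\le2).
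\]

(i) Put $w=\omega^*(\log2x)$ and $\varphi=\arctan(r/w)$. On the circle with center $x$ and radius $(1-1/r)x\sin\varphi$, we have $x/r\le|z|\le2x$, $|\arg z|\le\varphi$ and $|1+z|\ge|z|$. So $|\psi|\le rx^{-1/p}e^{w\varphi}$ there. Cauchy's estimate, the equality case of \eqref{legendre}, and \eqref{star} give
\[
|\psi^{(r)}(x)|\le4r\cdot r!\,x^{-r-1/p}e^{\Lambda_r(w)}\le Cr\cdot r!\,x^{a-r}.
\]
Since $\Gamma(r-a)\asymp r!\,r^{-a-1}$, the claim follows.

(ii) Here $\omega^*(y)=(2\gamma/\pi)\max\{y,0\}+C_0$. Put $\eta=1/N$. Since $(1-\eta)(\pi/2+\eta)\le\pi/2$, we have $|\psi(z)|\le C|z|^a$ on the sector $|\arg z|\le\pi/2+\eta$. As $-1<a<j$, we may apply Cauchy's formula on the boundary of this sector. There $|z-x|\ge x+|z|\sin\eta$, so
\[
|\psi^{(j)}(x)|\le Cj!\int_0^\infty\frac{\rho^a\,d\rho}{(x+\rho\sin\eta)^{j+1}}
=C(\sin\eta)^{-a-1}\Gamma(a+1)\Gamma(j-a)\,x^{a-j}.\qedhere
\]
\end{proof}

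The function $\psi$ will supply slightly more than $2N$ sign changes. Lemma~\ref{lem:signs} allows $K$ more, and $K$ may be much larger than $N$. We use up these extra sign changes with a Chebyshev polynomial placed away from the singularity. This costs only a power of $K$ in the error.

\begin{lemma}\label{lem:lower}
Let $N\ge N_0$.
\begin{enumerate}
\item[(i)] Let $r_0\le r<\infty$. If $f$ is the sum of a polynomial and $N$ truncated powers, all of degree less than $r$, then $\|x^a-f\|_{L^p(0,1)}\ge r^{-C}e^{-\ell(N,r)}$.
\item[(ii)] If $f$ is the sum of an affine function and $N$ truncated powers of arbitrary degrees, then $\|x^a-f\|_{L^p(0,1)}\ge N^{-C}e^{-\ell(N,\infty)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), let $K=r-1$. In case (ii), let $r=\infty$ and consider the integers $K=\lceil r_0\rceil+i(2N+3)$, $0\le i\le N$. The $N+1$ intervals $(K,K+2N+3]$ are disjoint, so one of them contains none of the $N$ degrees. We choose this $K$, and then $K\le CN^2$. In both cases, Lemma~\ref{lem:test} shows that $g=x^a-\kappa\psi$ satisfies the corresponding hypothesis of Lemma~\ref{lem:signs}.

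Define $Y$ by $\theta(Y)=2\pi N$, and put
\[
w=\omega(Y),\qquad Z=e^{Y+1},\qquad X=2^{\gamma+4}K^4Z .
\]
We have $w\ge2\gamma Y/\pi$. By \eqref{count} and Lemma~\ref{lem:ell}, $w$ is therefore as large as we wish when $N_0$ is large.

\emph{Step 1: oscillation of $\psi$.}
By \eqref{phase} and \eqref{gronwall}, $0<\vartheta'\le Cw$ on $[0,Y+1]$, and
\[
\vartheta(Y+1)\ge(1-1/N)(2\pi N+w)\ge2\pi N+w/2 .
\]
So there is an integer $M\ge2N+w/8$ such that the intervals
\[
J_k=\{x>0:|\vartheta(\log x)-k\pi|\le\pi/3\},\qquad1\le k\le M,
\]
lie in $(1,Z]$. Each has measure at least $c/w$ with respect to $dx/x$. On $J_k$ we have $(-1)^k\psi\ge2^{-\gamma-1}x^{-1/p}$. For all $x>0$ we have $|\psi|\le x^{-1/p}$.

\emph{Step 2: oscillation of a polynomial.}
Let $\mathcal T_{K-1}$ be the Chebyshev polynomial of degree $K-1$, and set
\[
P(x)=4K^4X^{-1/p}\,\frac xX\,\mathcal T_{K-1}\Big(1-\frac{2x}X\Big).
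\]
On $[1,Z]$ we have $|P|\le2^{-\gamma-2}x^{-1/p}$. Consider the intervals
\[
J_k'=\{X\sin^2(\tau/2):|(K-1)\tau-k\pi|\le\pi/3\},\qquad2\le k\le K-2 .
\]
They lie in $[XK^{-2},X)\subset(Z,X)$, and each has measure at least $cK^{-2}$ with respect to $dx/x$. On $J_k'$,
\[
(-1)^kP\ge2K^4(x/X)^{1+1/p}x^{-1/p}\ge2x^{-1/p}.
\]
With $c_1=2^{-\gamma-2}$, it follows that
\[
(-1)^k(\psi+P)\ge c_1x^{-1/p}\qquad\text{on each }J_k\text{ and each }J_k' .
\]
The resulting sequence of signs has at least $(M-1)+(K-4)$ changes.

\emph{Step 3: comparison.}
Let $e(x)=x^a-X^af(x/X)$. Rescaling does not change the degrees, so Lemma~\ref{lem:signs} applies to
\[
h=e-\kappa(\psi+P)=g-\big(\kappa P+X^af(x/X)\big)
\]
and gives $S(h)\le2N+K+2$ on $(1,X)$. Call one of the intervals $J_k$, $J_k'$ \emph{bad} if $|e|\ge\kappa c_1x^{-1/p}$ almost everywhere on it. On any other interval, $h$ has the sign $(-1)^{k+1}$ on a set of positive measure. Deleting an entry from a sequence removes at most two sign changes. So the number $\beta$ of bad intervals satisfies
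\[
M+K-5-2\beta\le2N+K+2 .
\]
Hence $\beta\ge w/16-4\ge w/20\ge1$, and the bad intervals have total measure at least $cK^{-2}$ with respect to $dx/x$. This gives $\|e\|_{L^p(0,X)}\ge c\kappa K^{-2}$. Therefore
\[
\|x^a-f\|_{L^p(0,1)}=X^{-\gamma}\|e\|_{L^p(0,X)}\ge c\,\kappa\,K^{-2-4\gamma}e^{-\gamma Y}.
\]
Since $\gamma Y\le\ell(N,r)$ by \eqref{count}, both claims follow.
\end{proof}

\subsection{The sharp rate}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Let $s\in\{0,1\}$ and $1\le p\le\infty$, and let $\alpha$ be a noninteger with $\gamma=\alpha-s+1/p>0$. There are constants $C,N_0,n_0$, depending only on $\alpha,s,p$, such that for all $N\ge N_0$ and $n_0\le n\le\infty$,
\[
\ell^{-C}e^{-\ell}\le\inf_{f\in V_{N,n}}\|x^\alpha-f\|_{W^{s,p}(0,1)}\le\ell^{C}e^{-\ell},\qquad\ell=\ell(N,n+1-s).
\]
The upper bound is attained by a network whose neurons all have the same degree.
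\end{theorem}

\begin{proof}
Let $r=n+1-s$, and take $n_0\ge r_0$. If $f\in V_{N,n}$, then $f^{(s)}$ is the sum of an affine function and at most $N$ truncated powers of degree less than $r$. Also $(x^\alpha)^{(s)}$ is a nonzero multiple of $x^a$.

Suppose that $r\le N$. Then $r\le C\ell^2$ by \eqref{ellbounds}, so Lemma~\ref{lem:lower}(i) gives the lower bound. For the upper bound, take $F$ from Lemma~\ref{lem:upper}. If $s=0$, let $f=F$. If $s=1$, let $f(x)=\alpha\int_0^xF$, and note that $\|x^\alpha-f\|_{L^p}\le\|(x^\alpha-f)'\|_{L^p}$ on $(0,1)$. In both cases all neurons of $f$ have degree $n$.

Suppose that $r>N$. By \eqref{ellbounds}, the numbers $\ell(N,N)$, $\ell(N,r)$ and $\ell(N,\infty)$ all equal $\pi\sqrt{2\gamma N}+O(1)$. The lower bound follows from Lemma~\ref{lem:lower}(ii), and the upper bound follows from the case $r=N$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} compares with earlier work as follows.
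\begin{enumerate}
\item For piecewise polynomials with free knots, variable degrees and $N$ coefficients in total, the best exponent for $x^\alpha$ is $2\log(1+\sqrt2)\sqrt{\gamma N}\approx1.76\sqrt{\gamma N}$ to leading order. This is due to DeVore and Scherer \cite{DS} in the uniform norm and to Gui and Babu\v ska \cite{GB} in the energy norm. It limits the construction in \cite{CHH}, which spends a neuron on each degree of freedom. The exponent of the best PSENet is $\pi\sqrt{2\gamma N}\approx4.44\sqrt{\gamma N}$. The gain comes from using splines of maximal smoothness, whose efficiency on Sobolev classes is studied in \cite{BS}.
\item For fixed degree, the order $N^{-r}$ with $r=n+1-s$ is classical \cite{Ri}, and Barrow and Smith \cite{BaS} found the asymptotic $L^2$ constant for smooth functions. The first line of \eqref{expand} is consistent with these results. We know of no earlier determination of the rate for $x^\alpha$ when the degree grows with $N$, even for a single power.
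\item Exponential sums are limits of networks as the degree tends to infinity. Their rates for negative powers on a half-line are studied in \cite{BH}, and the leading constant is determined in \cite{Gauss}. Lower bounds for exponential sums do not apply to the larger class \eqref{net}.
\item Rational functions of degree $N$ have the larger exponent $2\pi\sqrt{\alpha N}$ in the uniform norm \cite{St}. See \cite{Hu} for a comparison with piecewise polynomials. By Theorem~\ref{thm:main}, no choice of degrees lets $N$ neurons in one hidden layer match this exponent.
\item For equal $N$ and the same bound $n\ge n_0$ on the degree, mixing powers improves the best error for $x^\alpha$ by at most a factor $\ell^{O(1)}$ over a single power. This concerns best approximation. It says nothing about the training behavior reported in \cite{CHH}.
\end{enumerate}
\end{remark}

\section{The optimal degree}

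By \eqref{param}, $\ell(N,r)=\sqrt{\gamma N}\,\Phi(r/\sqrt{\gamma N})$ for a continuous function $\Phi$ that does not depend on $\alpha,s,p$. By Lemma~\ref{lem:ell}, $\Phi$ increases strictly from $0$ to $\pi\sqrt2$. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Rounded values of $\Phi$ from \eqref{param}. The corresponding constant of the best $hp$ method is $1.76$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
$r/\sqrt{\gamma N}$ & $1/2$ & $1$ & $2$ & $4$ & $8$ & $\infty$\\
\midrule
$\ell/\sqrt{\gamma N}$ & $2.13$ & $2.95$ & $3.65$ & $4.07$ & $4.26$ & $4.44$\\
\bottomrule
\end{tabular}
\end{table}

The error $E_{N,n}$ cannot increase with $n$, so the question is how large the degree has to be.

\begin{corollary}\label{cor:degree}
Under the assumptions of Theorem~\ref{thm:main}, let $n=n(N)\ge n_0$ and $N\to\infty$.
\begin{enumerate}
\item[(i)] $\liminf N^{-1/2}\log(1/E_{N,n})>0$ if and only if $\liminf n/\sqrt N>0$.
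\item[(ii)] $\log(1/E_{N,n})\sim\pi\sqrt{2\gamma N}$ if and only if $n/\sqrt N\to\infty$.
\item[(iii)] $E_{N,n}/E_{N,\infty}$ is bounded by a power of $N$ if and only if $\liminf\,(n\log N)/N>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\log(1/E_{N,n})=\sqrt{\gamma N}\,\Phi\big((n+1-s)/\sqrt{\gamma N}\big)+O(\log N)$. This proves (i) and (ii). Each of the two conditions in (iii) implies $n/\sqrt N\to\infty$. In that case \eqref{expand} gives
\[
\log\frac{E_{N,n}}{E_{N,\infty}}=\Big(\frac{4\gamma}3+o(1)\Big)\frac Nn+O(\log N),
\]
which proves (iii).
\end{proof}

A finite optimum appears when the degree itself has a cost. This is the case for classical splines. The splines of degree $r-1$ with $N$ given interior knots, counted with multiplicity, form a space of dimension $N+r$.

\begin{corollary}\label{cor:spline}
Let $1\le p\le\infty$, and let $\alpha$ be a noninteger with $\gamma=\alpha+1/p>0$. For $1\le r\le D$, let $\mathcal E_{D,r}$ be the infimum of the $L^p(0,1)$ error for $x^\alpha$ over splines of degree $r-1$ with at most $D-r$ free interior knots, counted with multiplicity. As $D\to\infty$,
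\[
\log\min_r\mathcal E_{D,r}=-\pi\sqrt{2\gamma D}+2\sqrt{\pi/3}\,(2\gamma)^{3/4}D^{1/4}+O(\log D),
\]
and every minimizing $r$ satisfies
\[
r\sim\frac{2(2\gamma)^{1/4}}{\sqrt{3\pi}}\,D^{3/4}.
\]
\end{corollary}

\begin{proof}
Take $s=0$, and put $A=\pi\sqrt{\gamma/2}$ and $B=4\gamma/3$. Fix $\lambda$ with $\lambda\min\{A,B\}>2\sqrt{AB}$. The function in Lemma~\ref{lem:upper} is a spline with at most $N$ simple interior knots, and Lemma~\ref{lem:lower}(i) applies to all splines with at most $N$ knots. For $\lambda^{-1}D^{3/4}\le r\le\lambda D^{3/4}$, these two lemmas and \eqref{expand} give
\[
\log\mathcal E_{D,r}=-\ell(D-r,r)+O(\log D)=-\pi\sqrt{2\gamma D}+\frac{Ar}{\sqrt D}+\frac{BD}r+O(\log D).
\]
The sum of the two middle terms has its minimum $2\sqrt{AB}\,D^{1/4}$ at $r=\sqrt{B/A}\,D^{3/4}$. It is within $O(\log D)$ of this minimum only if $r\sim\sqrt{B/A}\,D^{3/4}$.

It remains to exclude the other values of $r$. The class in Lemma~\ref{lem:lower}(i) grows with both of its parameters. For smaller $r$, we apply the lemma with the pair $(D,\lceil\lambda^{-1}D^{3/4}\rceil)$. For larger $r$, we apply it with the pair $(\lceil D-\lambda D^{3/4}\rceil,D)$. In both cases
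\[
\log\mathcal E_{D,r}\ge-\pi\sqrt{2\gamma D}+\lambda\min\{A,B\}D^{1/4}-O(\log D),
\]
so these values are not minimizers for large $D$.
\end{proof}

\section{Conclusion}

For sufficiently large $N$ and $n$, we have determined the best error of one-hidden-layer PSENets on $x^\alpha$ up to a power of its logarithm. The $hp$ construction has the right power of $N$ in the exponent, and its best constant improves by the factor $\pi/(\sqrt2\log(1+\sqrt2))\approx2.52$ and no further. A degree that grows faster than $\sqrt N$ is necessary and sufficient for the full improvement. The power of $\ell$ in Theorem~\ref{thm:main} remains undetermined. We have also not bounded the weights in the construction, and it would be useful to know whether training can find networks close to this rate.

\end{document}
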